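# Universal Data-Driven Controllers for Linear Infinite Networks: A Necessary and Sufficient Condition on the Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the topologies on which linear infinite networks can be stabilized without a model. The networks evolve in continuous time and have bounded operators on $\ell^2$. Subsystem matrices, state dimensions and coupling weights are unknown, and only noisy outputs are measured. The designer knows the topology and one number $\gamma$ that bounds the operator norms and the constants of stabilizability and detectability. A controller is *universal* if it renders all such networks input-to-state stable (ISS) with common bounds. We prove that universal controllers exist for every $\gamma$ if and only if, for each $k$, the number of actuators that reach a sensor within $k$ steps is bounded over all sensors. Linear ones exist if and only if, in addition, the number of sensors reached by an actuator is bounded in the same sense. Our controllers are periodic sampled-data laws with a sufficiently short sampling time, and the linear one is distributed. They use no offline data, noise bound or small-gain condition. They achieve exponential ISS and, in the absence of noise, a quadratic cost within $\epsilon|x(0)|^2$ of the centralized model-based optimum, for any prescribed $\epsilon>0$.

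## 1. Introduction

Infinite networks model large interconnected systems whose guarantees should not deteriorate with their size (Bamieh et al., 2002). When the subsystems are known, stability can be established by composing local ISS Lyapunov functions under a small-gain condition (Kawan et al., 2021). When they are unknown, a more basic question comes first: for which networks can measurements replace the model?

Zaker et al. (2026a) gave a positive result for linear infinite networks. They obtain local gains from noisy offline data and compose them by a small-gain argument. Zaker et al. (2026b) treat polynomial subsystems with norm-bounded unknown couplings. Both designs are static and decentralized. Their conditions are only sufficient, and they require state measurements, a noise bound, and subsystems that can each be stabilized on their own. Unless there are finitely many subsystem types, they also require infinitely many informative data sets, which a finite-energy experiment cannot in general supply (Remark 1).

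Adaptive control collects its data online. Mårtensson (1985) and Logemann and Mårtensson (1992) search through countably many candidate controllers. Luo and Miller (2002) and Miller (2006) construct one near-optimal linear periodic controller for a compact set of single-input single-output plants of fixed order. The heterogeneous networks on an infinite graph, however, form a set that is in general neither compact nor separable in operator norm. Existing adaptive designs for networks use additional structure. Jovanović and Bamieh (2005) apply backstepping on lattices. Yu et al. (2023) consider finite discrete-time networks with measured states, a known disturbance bound, and a known compact convex set of controllable models. Some structure is needed, since the cost of stabilizing an unstructured discrete-time system can be exponential in its dimension (Chen and Hazan, 2021).

**Contribution.** We determine exactly which topologies allow all bounded, uniformly stabilizable and detectable linear networks to be stabilized by one controller with common ISS bounds (Theorem 1). There are three cases.

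- If fan-in and fan-out are bounded at every depth, a distributed linear controller suffices. This covers every graph of bounded degree with boundedly many inputs and outputs per subsystem.
- If only the fan-in is bounded at every depth, a nonlinear controller suffices, but for large $\gamma$ no linear time-varying one does.
- Otherwise, for large $\gamma$ no deterministic controller suffices, even a centralized one.

In the first two cases, the controller is also near-optimal in the absence of noise, and its noise gain is polynomial in the fan numbers (Theorem 2). Polynomial growth is unavoidable (Theorem 3).

We take from Miller (2006) the alternation of probing and control, and the idea of letting the plant evaluate a polynomial in its own Markov parameters. In a network these parameters are noncommuting infinite matrices, and the optimal input involves their *adjoints*, which the plant does not apply. For finitely many channels, Bolder et al. (2018) obtain the adjoint from one experiment per input-output pair. For unstructured matrices, the lack of the adjoint is a real obstruction (Halikias et al., 2026). We show that bounded fan-in allows the adjoint to be applied with finitely many experiments and with an error that is linear in the noise (Lemma 4). The colorings used there descend from sparse Jacobian estimation (Curtis et al., 1974).

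**Notation.** We write $\mathbb N^+=\{1,2,\ldots\}$. All spaces are real. Euclidean and $\ell^2$ norms are denoted by $|\cdot|$, induced norms by $\|\cdot\|$, adjoints by $H^*$, and standard basis vectors by $\mathbf e_a$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. A *signal* is a locally bounded measurable function defined at every $t\ge0$. For signals $d,v$, put $\|(d,v)\|_t=\sup_{0\le t'\le t}(|d(t')|+|v(t')|)$.

## 2. Preliminaries

### 2.1 Finite Subsystems

**Definition 1.** A *topology* $\mathcal T$ assigns to each $i\in\mathbb N^+$ a finite set $\mathscr N_i\subset\mathbb N^+\setminus\{i\}$ and integers $m_i,p_i\ge0$. A subsystem on $\mathcal T$ has the form

$$
\Omega_i:\quad \dot x_i=A_ix_i+B_iu_i+\sum_{j\in\mathscr N_i}D_{ij}x_j+d_i,\qquad y_i=C_ix_i+v_i,
$$

where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{p_i}$. Here $d_i$ is a disturbance and $v_i$ is measurement noise.

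The topology is known. The dimensions $n_i$ and the matrices $A_i,B_i,C_i,D_{ij}$ are unknown, and the $n_i$ need not be bounded.

Scalar input channels are called *actuators*, and scalar output channels *sensors*. Draw an edge from $j$ to $i$ when $j\in\mathscr N_i$. For an actuator $a$ and a sensor $b$, write $a\to_k b$ if a directed path with at most $k$ edges, possibly none, leads from the subsystem of $a$ to that of $b$.

**Definition 2.** The *fan-in* and *fan-out* of $\mathcal T$ at depth $k\in\mathbb N^+$ are

$$
f_k^{\rm in}=\sup_b\#\{a:a\to_kb\},\qquad f_k^{\rm out}=\sup_a\#\{b:a\to_kb\}.
$$

### 2.2 Infinite Networks

Let $\mathbb X,\mathbb U,\mathbb Y$ be the $\ell^2$ spaces of stacked states, inputs and outputs. The network is

$$
\Omega:\quad\dot x=Ax+Bu+d,\qquad y=Cx+v,
$$

where $A$ has the blocks $A_i$ and $D_{ij}$, and $B,C$ are block diagonal. We always assume that $A,B,C$ are bounded. The Markov parameters $H_k=CA^kB$ satisfy

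$$
(H_k)_{ba}=0\quad\text{unless }a\to_kb. \tag{1}
$$

**Definition 3.** For $\gamma\ge1$, the class $\mathcal P_\gamma$ consists of the networks on $\mathcal T$ for which there are operators $K:\mathbb X\to\mathbb U$ and $L:\mathbb Y\to\mathbb X$ with

$$
\|A\|,\|B\|,\|C\|,\|K\|,\|L\|\le\gamma,\qquad \|e^{(A+BK)t}\|,\ \|e^{(A+LC)t}\|\le\gamma e^{-t/\gamma}\quad(t\ge0).
$$

The operators $K,L$ are unknown, depend on the network, and need not be sparse. The classes increase with $\gamma$, and their union contains every exponentially stabilizable and detectable network on $\mathcal T$. Finite networks are included by appending isolated stable subsystems.

### 2.3 Universal Controllers

A *controller* is a causal map $\mathcal C$ from $\mathbb Y$-valued signals to locally integrable $\mathbb U$-valued functions. It is *linear* if this map is linear. A closed-loop solution is a trajectory of $\Omega$ on $[0,\infty)$ with $u=\mathcal C(y)$.

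**Definition 4.** A controller is *universal for $\mathcal P_\gamma$* if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ with the following property. For all $\Omega\in\mathcal P_\gamma$, all $x(0)$ and all signals $d,v$, a closed-loop solution exists, and every such solution satisfies

$$
|x(t)|\le\beta(|x(0)|,t)+\chi(\|(d,v)\|_t),\qquad t\ge0. \tag{2}
$$

We measure performance against

$$
J^\star(x_0)=\inf_u\int_0^\infty(|Cx|^2+|u|^2)\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0.
$$

This is the best cost available to a centralized designer who knows both the model and the state.

**Remark 1.** Consider $\dot x_i=x_i+\mathsf b_iu_i$ with unknown $\mathsf b_i=\pm1$. In an experiment of finite duration and energy, $\|u_i\|_{L^2}\to0$ as $i\to\infty$. Reversing $\mathsf b_i$ changes $x_i$ by at most a constant times $\|u_i\|_{L^2}$. Any positive noise level therefore hides $\mathsf b_i$ for all large $i$, and no gain $u_i=K_ix_i$ stabilizes both signs. For this reason we collect the data in closed loop.

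## 3. Main Results

**Theorem 1.** *Let $\mathcal T$ be any topology.*

*(a) Every class $\mathcal P_\gamma$, $\gamma\ge1$, has a universal controller if and only if $f^{\rm in}_k<\infty$ for all $k$.*

*(b) Every class $\mathcal P_\gamma$, $\gamma\ge1$, has a linear universal controller if and only if $f^{\rm in}_k<\infty$ and $f^{\rm out}_k<\infty$ for all $k$.*

Sufficiency follows from Theorem 2 and necessity from Theorem 3. All proofs are given in the Appendix.

### 3.1 Data-Driven Approach

We first identify the input that the controller should imitate. For $T>0$, define operators with values in $L^2(0,T;\mathbb Y)$ by

$$
(Ox_0)(t)=Ce^{At}x_0,\qquad (Gu)(t)=\int_0^tCe^{A(t-t')}Bu(t')\,dt'.
$$

The cost $J_T(x_0,u)=\|Ox_0+Gu\|_{L^2}^2+\|u\|_{L^2}^2$ has the unique minimizer

$$
u^\star=-(I+G^*G)^{-1}G^*Ox_0.
$$

Let $x^\star$ be the corresponding state. The next estimate is of a type familiar from predictive control without terminal cost (Grimm et al., 2005).

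**Lemma 1.** *There is $c_0$, depending only on $\gamma$, such that for all $\Omega\in\mathcal P_\gamma$, $T>0$ and $x_0\in\mathbb X$,*

$$
J_T(x_0,u^\star)\le J^\star(x_0)\le\gamma^5|x_0|^2,\qquad \sup_{t\le T}|x^\star(t)|\le c_0|x_0|,\qquad |x^\star(T)|\le \frac{c_0^2}{\sqrt T}|x_0|.
$$

One finite expression in the Markov parameters approximates $u^\star$ for the whole class.

**Lemma 2.** *Given $\gamma,T\ge1$ and $\delta>0$, there are $r\in\mathbb N^+$, finitely many real polynomials $\pi_w$, and products*

$$
g_w=H_{k_1}^*H_{k_2}H_{k_3}^*\cdots H^*_{k_{2j+1}}CA^lx_0,\qquad 0\le k_1,\ldots,k_{2j+1},l\le r, \tag{3}
$$

*such that $u^\sharp(t)=\sum_w\pi_w(t)g_w$ satisfies $\|u^\sharp-u^\star\|_{L^2}\le\delta|x_0|$ for all $\Omega\in\mathcal P_\gamma$ and $x_0\in\mathbb X$. The number $r$, the polynomials and the indices in (3) depend only on $\gamma,T,\delta$.*

The controller evaluates (3) by short experiments. Let the sampling time $h$ satisfy $(r+2)h\le1$. A *burst* with input $z\in\mathbb U$ at time $t_0$ holds $u=z$ on $[t_0,t_0+(r+2)h)$. It returns the polynomial $P$ of degree at most $r+1$ with

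$$
P(jh)=y(t_0+jh),\qquad j=0,\ldots,r+1.
$$

Each sensor computes its own component of $P$.

**Lemma 3.** *Let $\Omega\in\mathcal P_\gamma$, put $H_{-1}=0$, and suppose $|d|+|v|\le\omega$ during a burst. For $0\le k\le r+1$,*

$$
|P^{(k)}(0)-CA^kx(t_0)-H_{k-1}z|\le c\,h\,(|x(t_0)|+|z|)+c\,h^{-(r+1)}\omega,
$$

*where $c$ depends only on $\gamma$ and $r$.*

Bursts thus supply approximate products $H_kz$. The next lemma converts them into products with $H_k^*$.

**Lemma 4.** *Let $H:\mathbb U\to\mathbb Y$ be an unknown bounded operator with $H_{ba}=0$ unless $a\to_rb$. In each case below there is a rule, independent of $H$, that maps $\lambda\in\mathbb Y$ to queries $z_1,\ldots,z_q\in\mathbb U$ with $|z_\nu|\le\sqrt s\,|\lambda|$, and then maps the answers $Hz_\nu+e_\nu$ to a vector $g\in\mathbb U$.*

*(a) Let $s=\max\{1,f_r^{\rm in},f_r^{\rm out}\}<\infty$ and $q=2s^2$. There are operators $E_\nu:\mathbb Y\to\mathbb U$ of norm at most one, with $(E_\nu)_{ab}=0$ unless $a\to_rb$, such that*

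$$
H^*=\sum_{\nu=1}^qE_\nu HE_\nu. \tag{4}
$$

*The linear rule $z_\nu=E_\nu\lambda$, $g=\sum_\nu E_\nu(Hz_\nu+e_\nu)$ gives $|g-H^*\lambda|\le\sum_\nu|e_\nu|$.*

*(b) Let $s=\max\{1,f_r^{\rm in}\}<\infty$. For every $q\in\mathbb N^+$, a nonlinear rule gives*

$$
|g-H^*\lambda|\le\frac{s}{\sqrt q}\|H\||\lambda|+\sum_{\nu=1}^q|e_\nu|.
$$

By (1), Lemma 4 applies to $H_0,\ldots,H_r$. We take $T$ and $1/h$ to be integers, and we measure time from the start of the current period.

**Algorithm 1.**

1. Run a burst with zero input. Store $\hat\xi_k=P^{(k)}(0)$ for $0\le k\le r+1$.
2. For each $w$, start from $\hat\xi_l$ and apply the remaining factors of (3) from right to left. A query $z$ to $H_k$ is answered by running a burst with input $z$ and returning $P^{(k+1)}(0)-\hat\xi_{k+1}$. A factor $H_k$ uses one query, and a factor $H_k^*$ uses the $q$ queries of Lemma 4. Call the result $\hat g_w$. This step ends at a fixed time $\tau$.
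3. Apply $u(\tau+t)=\sum_w\pi_w(h\lfloor t/h\rfloor)\,\hat g_w$ for $0\le t<T$. Then discard all data and return to step 1.

On each sampling interval the input is constant and depends only on earlier samples. Closed-loop solutions therefore exist and are unique.

**Theorem 2.** *For $\gamma\ge1$ and $\epsilon\in(0,1]$, there are $r\in\mathbb N^+$ and $c\ge1$, depending only on $\gamma$ and $\epsilon$, with the following property. Let $\mathcal T$ be a topology with $s=\max\{1,f_r^{\rm in}\}<\infty$. Then the parameters of Algorithm 1 with rule (b) can be chosen from $\gamma,\epsilon,s$ so that $1/h\le cs^5$ and, for every $\Omega\in\mathcal P_\gamma$,*

$$
|x(t)|\le c\,e^{-t/c}|x(0)|+c\,s^c\|(d,v)\|_t, \tag{5}
$$

$$
|u(t)|\le c\,s^c\big(e^{-t/c}|x(0)|+\|(d,v)\|_t\big). \tag{6}
$$

*If $d=v=0$, then also*

$$
\int_0^\infty(|y|^2+|u|^2)\,dt\le J^\star(x(0))+\epsilon|x(0)|^2. \tag{7}
$$

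*If $s=\max\{1,f_r^{\rm in},f_r^{\rm out}\}$ is finite, the same holds with this $s$ and rule (a). The controller is then linear, and actuator $a$ uses only samples from the current period taken at sensors $b$ with $a\to_rb$.*

**Remark 2.** No constant depends on the number of subsystems or on their state dimensions. The probing signals scale with the measurements, which is why no noise bound is needed. In return, the controller needs synchronized clocks and fast sampling, and rule (b) needs global coordination. Our constants are large, and we make no claim of practical efficiency. Some communication is unavoidable, because the only actuator and the only sensor of an unstable mode may lie in different subsystems.

### 3.2 Necessity of the Topological Conditions

**Theorem 3.** *For each $k\in\mathbb N^+$ there is $\gamma_k$, independent of $\mathcal T$, with the following property. Let a controller be universal for $\mathcal P_{\gamma_k}$ with bounds $\beta,\chi$, and put $M=\beta(1,0)$.*

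*(a) The fan-in $f_k^{\rm in}$ is finite. If $\chi$ is linear with slope $\Gamma$, then $f^{\rm in}_k\le4\Gamma^2\ln(2M)$.*

*(b) If the controller is linear, then $f_k^{\rm out}\le16M^2\chi(1)^2$.*

In (a), the controller must spread its probing over many candidate actuators, so a small disturbance can mask the one that matters. In (b), a linear controller must respond to all candidate sensors at once, so their noise accumulates. For a fixed overshoot $M$, the noise gain in (5) must therefore grow at least like the square root of the relevant fan number at depth $k$ once $\gamma\ge\gamma_k$.

**Remark 3.** Theorem 3 concerns the whole class $\mathcal P_{\gamma_k}$, with common bounds. It does not exclude designs for smaller classes, such as networks with known or weak couplings.

### 3.3 Persistent Noise and Unknown Bounds

Noise of a fixed amplitude at every sensor is not square summable. The linear controller tolerates such noise on graphs of subexponential growth, including all lattices. Let $\operatorname{dist}$ be the distance in the underlying undirected graph.

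**Corollary 1.** *Suppose that $\sup_i(m_i+p_i)<\infty$ and that $\sup_i\sum_je^{-\alpha\operatorname{dist}(i,j)}<\infty$ for every $\alpha>0$. Under the linear controller of Theorem 2, there is $c'$ such that*

$$
\sup_i|x_i(t)|\le c'e^{-t/c'}\sup_i|x_i(0)|+c'\sup_{i,\ t'\le t}(|d_i(t')|+|v_i(t')|)
$$

*for all $\Omega\in\mathcal P_\gamma$ and all initial states and signals with values in $\ell^\infty$.*

If uniform transients are not required, a central supervisor can dispense with $\gamma$. This gives a counterpart of Mårtensson's theorem for infinite networks.

**Corollary 2.** *Suppose that $f_k^{\rm in}<\infty$ for all $k$, and let $\omega\ge0$ be given. There is one controller such that, for every exponentially stabilizable and detectable network on $\mathcal T$, every $x(0)$, and all signals with $|d|+|v|\le\omega$, the state is bounded. If $\omega=0$, the state tends to zero exponentially, with constants depending on the network and on $x(0)$.*

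## 4. Case Study

Consider a heterogeneous version of the pendulum chain of Zaker et al. (2026a), in which only the angles are measured:

$$
\ddot\vartheta_i=\mathsf a_i\vartheta_i+\sum_{j\in\mathscr N_i}\mathsf k_{ij}(\vartheta_j-\vartheta_i)+\mathsf b_iu_i,\qquad y_i=\vartheta_i+v_i.
$$

Here $\mathscr N_i=\{i-1,i+1\}\cap\mathbb N^+$. We know only a number $R$ with $|\mathsf a_i|,|\mathsf k_{ij}|\le R$ and $1/R\le|\mathsf b_i|\le R$. In particular, all signs are unknown.

Write the network as $\ddot\vartheta=S\vartheta+\operatorname{diag}(\mathsf b_i)u$, where $\|S\|\le5R$. With the state $(\vartheta,\dot\vartheta)$, the choices

$$
K=-\operatorname{diag}(1/\mathsf b_i)\begin{bmatrix}S+I&2I\end{bmatrix},\qquad L=-\begin{bmatrix}2I\\S+I\end{bmatrix}
$$

give

$$
A+BK=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix},\qquad A+LC=\begin{bmatrix}-2I&I\\-I&0\end{bmatrix}.
$$

All these chains therefore belong to one class $\mathcal P_\gamma$, with $\gamma$ determined by $R$. Since $f_k^{\rm in},f_k^{\rm out}\le2k+1$, one distributed linear controller satisfies (5)–(7) for all of them. By Corollary 1, it also tolerates bounded noise at every sensor.

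The other two cases of Theorem 1 already occur with $m_i=p_i=1$. For the broadcast topology $\mathscr N_1=\emptyset$, $\mathscr N_i=\{1\}$ for $i\ge2$, we have $f_k^{\rm in}=2$ and $f_1^{\rm out}=\infty$. Universal controllers exist, but for $\gamma\ge\gamma_1$ none is linear. For a disjoint union of stars in which the $j$-th hub is influenced by $j$ leaves, every $\mathscr N_i$ is finite but $f_1^{\rm in}=\infty$. No universal controller exists for $\gamma\ge\gamma_1$.

## Appendix

**Proof of Lemma 1.** The feedback $u=Kx$ has cost at most

$$
\int_0^\infty2\gamma^4e^{-2t/\gamma}|x_0|^2\,dt=\gamma^5|x_0|^2.
$$

Restricting inputs to $[0,T]$ gives $J_T(x_0,u^\star)\le J^\star(x_0)$.

The optimal state satisfies $\dot x^\star=(A+LC)x^\star+\varphi$, where $\varphi=Bu^\star-LCx^\star$ and

$$
\|\varphi\|_{L^2}^2\le2\gamma^2J_T(x_0,u^\star)\le2\gamma^7|x_0|^2.
$$

The function $\gamma e^{-t/\gamma}$ belongs to $L^1\cap L^2\cap L^\infty$ on $[0,\infty)$. Variation of constants and Young's inequality thus give $c_0$, independent of $T$, with

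$$
\sup_{t\le T}|x^\star(t)|\le c_0|x_0|,\qquad \|x^\star\|_{L^2}\le c_0|x_0|.
$$

The restriction of $u^\star$ to $[t,T]$ is optimal from $x^\star(t)$. Hence $|x^\star(T)|\le c_0|x^\star(t)|$ for every $t\le T$. Squaring and integrating gives $T|x^\star(T)|^2\le c_0^4|x_0|^2$. ∎

**Proof of Lemma 2.** Define $G_r,O_r$ by replacing the exponential in $G,O$ with its Taylor polynomial of degree $r$. All four operators have norm at most $\kappa=T\gamma^2e^{\gamma T}$. Moreover, $G_r\to G$ and $O_r\to O$ in norm, at a rate depending only on $\gamma,T$.

Choose a real polynomial $p$ with $|p(\lambda)-(1+\lambda)^{-1}|\le\delta/(2\kappa^2)$ on $[0,\kappa^2]$. By the spectral theorem,

$$
\|u^\star+p(G^*G)G^*Ox_0\|_{L^2}\le\tfrac\delta2|x_0|.
$$

Since $p$ is now fixed, there is $r$, depending only on $\gamma,T,\delta$, for which $u^\sharp=-p(G_r^*G_r)G_r^*O_rx_0$ is within $\delta|x_0|$ of $u^\star$.

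Let $\mathcal J$ denote integration from $0$ to $t$ on scalar functions. Its adjoint is integration from $t$ to $T$, and both map polynomials to polynomials. We have

$$
G_r=\sum_{k=0}^r\mathcal J^{k+1}\otimes H_k,\qquad G_r^*=\sum_{k=0}^r(\mathcal J^*)^{k+1}\otimes H_k^*,\qquad (O_rx_0)(t)=\sum_{l=0}^r\frac{t^l}{l!}CA^lx_0.
$$

Expanding $u^\sharp$ gives the stated form. ∎

**Proof of Lemma 3.** For $0\le t\le(r+1)h\le1$, variation of constants and Taylor's formula give

$$
y(t_0+t)=\sum_{k=0}^{r+1}\frac{t^k}{k!}\big(CA^kx(t_0)+H_{k-1}z\big)+\mathcal R(t),
$$

where $|\mathcal R(t)|\le c\,h^{r+2}(|x(t_0)|+|z|)+c\,\omega$. Interpolation reproduces the polynomial part exactly. The value $P^{(k)}(0)$ equals $h^{-k}$ times a linear combination of the samples whose scalar coefficients depend only on $r,k$. The error is therefore at most $c\,h^{-k}\sup|\mathcal R|$. The claim follows from $k\le r+1$ and $h\le1$. ∎

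**Proof of Lemma 4.** *(a)* Call $(a,b)$ a *link* if $a\to_rb$. Two distinct links $(a,b)$ and $(a',b')$ *conflict* if $a\to_rb'$ or $a'\to_rb$. For a given link, each of these two conditions is met by at most $s^2$ links, including the link itself. Each link thus conflicts with fewer than $2s^2$ others. Since there are countably many links, greedy coloring with $q=2s^2$ colors gives conflicting links different colors.

Set $(E_\nu)_{ab}=1$ if $(a,b)$ is a link of color $\nu$, and $(E_\nu)_{ab}=0$ otherwise. Links that share an actuator or a sensor conflict. Hence $E_\nu$ has at most one nonzero entry in each row and column, and $\|E_\nu\|\le1$.

For links $(a,b)$ and $(a',b')$ of color $\nu$, we have $(E_\nu HE_\nu)_{ab'}=H_{ba'}$. All other entries of $E_\nu HE_\nu$ vanish. If the two links are distinct, they do not conflict, so $H_{ba'}=0$. Thus $E_\nu HE_\nu$ has the entry $H_{ba}$ at each position $(a,b)$ of color $\nu$ and is zero elsewhere. Summing over $\nu$ proves (4), and the error bound follows.

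*(b)* Let $I(b)=\{a:a\to_rb\}$, so that $\#I(b)\le s$. Enumerate the actuators, and put

$$
\varkappa_{aa'}=\sum_{b:\ a,a'\in I(b)}\lambda_b^2.
$$

The sum of $\varkappa_{aa'}$ over all pairs $a'<a$ is at most $s^2|\lambda|^2$. Color the actuators in order. Give $a$ the first color $\nu(a)\in\{1,\ldots,q\}$ that minimizes the total weight $\varkappa_{aa'}$ of the earlier actuators $a'$ of that color. A minimum is at most the average, so the pairs of equal color have total weight at most $s^2|\lambda|^2/q$.

Call a sensor $b$ *good* if the members of $I(b)$ have distinct colors. Let $\lambda'$ agree with $\lambda$ at good sensors and vanish elsewhere. Every sensor that is not good contributes $\lambda_b^2$ to some pair of equal color. Therefore

$$
|\lambda-\lambda'|\le s|\lambda|/\sqrt q. \tag{8}
$$

Define

$$
\rho_a=\Big(\sum_{b:\ a\in I(b)}(\lambda'_b)^2\Big)^{1/2},\qquad z_\nu=\sum_{a:\ \nu(a)=\nu}\rho_a\mathbf e_a.
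$$

Then $|z_\nu|^2\le\sum_a\rho_a^2\le s|\lambda|^2$. If $\rho_a=0$, set $g_a=0$, which equals $(H^*\lambda')_a$. Otherwise set

$$
g_a=\frac1{\rho_a}\sum_{b:\ a\in I(b)}\lambda'_b\,\big(Hz_{\nu(a)}+e_{\nu(a)}\big)_b.
$$

If $b$ is good and $a\in I(b)$, then $(Hz_{\nu(a)})_b=H_{ba}\rho_a$. The part of $g_a$ that does not involve $e_{\nu(a)}$ is thus exactly $(H^*\lambda')_a$. In the remaining part, the Cauchy–Schwarz inequality cancels the denominator:

$$
|g_a-(H^*\lambda')_a|^2\le\sum_{b\text{ good}:\ a\in I(b)}(e_{\nu(a)})_b^2.
$$

When we sum over $a$, each pair $(\nu,b)$ occurs at most once, because $b$ is good. Hence $|g-H^*\lambda'|^2\le\sum_\nu|e_\nu|^2$. Together with (8), this proves the claim. ∎

**Proof of Theorem 2.** By causality, it suffices to prove (5) and (6) with $\|(d,v)\|_t$ replaced by a bound $\omega$ on $|d|+|v|$ that holds at all times.

Fix $T\in\mathbb N^+$ and $0<\eta\le\delta\le1$, to be chosen below, and take $r$ and the products (3) from Lemma 2. Constants denoted by $c_1$ depend only on $\gamma,T$. Constants denoted by $c_2$ depend only on $\gamma,T,\delta$. Both may increase from line to line.

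Let $n$ be the total number of factors $H_k$ and $H_k^*$ in all the products (3). Put $\Lambda=\gamma^{r+2}$ and $Z=(\Lambda+1)^{n+1}$, so that $\|H_k\|,\|CA^l\|\le\Lambda$ for $k,l\le r$. Choose

$$
q=2s^2\ \text{ for rule (a)},\qquad q=\lceil(2\Lambda Zs/\eta)^2\rceil\ \text{ for rule (b)},\qquad \frac1h=\Big\lceil\frac{c_3q^2\sqrt s}{\eta}\Big\rceil. \tag{9}
$$

Here $c_3$ depends only on $\gamma,T,\delta$ and is large enough for the finitely many requirements below. In particular, $q\ge s$, $h\le\eta$, and

$$
\tau\le(1+nq)(r+2)h\le1.
$$

Consider a period that starts at time zero, and put

$$
x_0=x(0),\qquad\theta=|x_0|+h^{-(r+2)}\omega.
$$

Then $\omega\le h^{-(r+1)}\omega\le h\theta$.

*Step 1: the probing phase.* An *operation* is the computation of some $\hat\xi_l$ or the application of one factor. Its *error* is the distance of its result from $CA^lx_0$ in the first case, and from the exact factor applied to the computed argument in the second. We show by induction in time that every operation has error at most $\eta\theta$.

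For the first burst, Lemma 3 bounds the error by $c_2h\theta\le\eta\theta$.

Consider a later operation, and assume the claim for all earlier ones. A vector already computed from $\hat\xi_l$ by $j$ factors has norm at most $(\Lambda+1)^{j+1}\theta\le Z\theta$. All queries so far, including those of the present operation, therefore have norm at most $\sqrt sZ\theta$. Until the end of this operation, variation of constants gives

$$
|x(t)-x_0|\le c_2\tau\big(|x_0|+\sqrt sZ\theta+\omega\big)\le c_2qh\sqrt s\,\theta. \tag{10}
$$

The answer to a query $z$ made at time $t_0$ differs from $H_kz$ by $CA^{k+1}(x(t_0)-x_0)$ and by two errors bounded in Lemma 3. By (10), its total error is at most $c_2qh\sqrt s\,\theta$. By Lemma 4, the error of the operation is then at most

$$
c_2q^2h\sqrt s\,\theta+\Lambda Zs\,\theta/\sqrt q,
$$

where the second term is present only for rule (b). By (9), each term that is present is at most $\eta\theta/2$. This completes the induction.

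Propagating the errors through at most $n$ factors, and using (10), we obtain

$$
|\hat g_w-g_w|\le Z\eta\theta,\qquad \sup_{t\le\tau}|x(t)-x_0|\le\eta\theta. \tag{11}
$$

Since $|u|\le\sqrt sZ\theta$ during probing and $q\ge s$, we also have

$$
\int_0^\tau(|Cx|^2+|u|^2)\,dt\le c_2qhs\,\theta^2\le\eta\theta^2. \tag{12}
$$

*Step 2: the control phase.* The polynomials $\pi_w$ are bounded and Lipschitz on $[0,T]$. From (11) and $h\le\eta$, we get $\|u(\tau+\cdot)-u^\sharp\|_{L^2}\le c_2\eta\theta$. Choose $\eta\le\delta$, depending only on $\gamma,T,\delta$, so that this is at most $\delta\theta$. Lemma 2 then gives

$$
\|u(\tau+\cdot)-u^\star\|_{L^2}\le2\delta\theta, \tag{13}
$$

where $u^\star$ is optimal from $x_0$. We also have $|x(\tau)-x_0|\le\delta\theta$ and $|d|\le\delta\theta$. Variation of constants yields

$$
\sup_{t\le T}|x(\tau+t)-x^\star(t)|\le c_1\delta\theta. \tag{14}
$$

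If $\omega=0$, then $\theta=|x_0|$. By Lemma 1, the pair $(Cx^\star,u^\star)$ has squared $L^2$ norm at most $J^\star(x_0)\le\gamma^5|x_0|^2$. Hence (12)–(14) imply

$$
\int_0^{\tau+T}(|y|^2+|u|^2)\,dt\le J^\star(x_0)+c_1\delta|x_0|^2. \tag{15}
$$

*Step 3: parameters and iteration.* Choose, in this order:

- $\varrho\in(0,\tfrac12]$ with $(\gamma^5+1)\varrho^2/(1-\varrho^2)\le\epsilon/2$;
- $T$ with $c_0^2/\sqrt T\le\varrho/2$;
- $\delta$ with $c_1\delta\le\min\{\varrho,\epsilon\}/2$ in (14) and (15).

Now $r,n,Z,\eta,c_3$ depend only on $\gamma,\epsilon$, and (9) gives $1/h\le cs^5$. By Lemma 1 and (14),

$$
|x(\tau+T)|\le\tfrac\varrho2|x_0|+\tfrac\varrho2\theta\le\varrho|x_0|+h^{-(r+2)}\omega. \tag{16}
$$

Throughout the period, $|x|\le c\theta$ and $|u|\le c\sqrt s\,\theta$.

The same estimates hold in every period. After $j$ periods, (16) bounds the state by $2^{-j}|x(0)|+2h^{-(r+2)}\omega$. Each period lasts at most $T+1$, so (5) and (6) follow after enlarging $c$.

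If $\omega=0$, the first period costs at most $J^\star(x(0))+\tfrac\epsilon2|x(0)|^2$. By (15) and (16), the remaining periods cost at most

$$
(\gamma^5+1)\sum_{j\ge1}\varrho^{2j}|x(0)|^2\le\tfrac\epsilon2|x(0)|^2.
$$

This proves (7).

*Step 4: structure under rule (a).* Every computation is linear in the samples. Each computed vector in $\mathbb Y$ is either some $\hat\xi_l$ or the answer to a query, so its $b$-th entry uses only the samples of sensor $b$. Every input is a linear combination of such vectors, each multiplied by one operator $E_\nu$. Hence $u_a$ uses only sensors $b$ with $a\to_rb$. ∎

**Proof of Theorem 3.** Evaluating (2) at $t=0$ without noise shows that $M\ge1$.

In the networks below, all outputs not specified are zero, and every subsystem has one additional isolated state with $\dot x=-x$. The scalar states $\psi_1,\ldots,\psi_k$ are placed along a path $i_0,\ldots,i_{k'}$, with $k'\le k$, from the relevant actuator to the relevant sensor. The state $\psi_j$ belongs to subsystem $i_{\min\{j,k'\}}$. All couplings then respect $\mathcal T$.

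Up to a permutation of coordinates, each network is a direct sum of stable scalar systems and at most one controllable and observable chain that depends only on $k$. All of them therefore belong to one class $\mathcal P_{\gamma_k}$, with $\gamma_k$ depending only on $k$.

*(a)* Let $a_1,\ldots,a_s$ be distinct actuators with $a_j\to_kb$. For $1\le l\le s$, define $\Omega^l$ by

$$
\begin{aligned}
&\dot\zeta_j=-\zeta_j+u_{a_j}\quad(1\le j\le s),\\
&\dot\psi_1=-\psi_1+\zeta_l,\qquad \dot\psi_j=-\psi_j+\psi_{j-1}\quad(2\le j\le k),\\
&\dot\xi=\xi+\psi_k,\qquad y_b=\xi.
\end{aligned}
$$

Here $\zeta_j$ lies in the subsystem of $a_j$, the path leads from $a_l$ to $b$, and $\xi$ lies in the subsystem of $b$. Start from $\xi(0)=1$, with all other states zero.

Put $y^\circ(t)=e^t\mathbf e_b$ and $u^\circ=\mathcal C(y^\circ)$. Let $\zeta$ and $\psi$ be the responses to $u^\circ$, and note that $\zeta$ does not depend on $l$. Take $v=0$, and let $d$ add $-\psi_k$ to the equation for $\xi$. Then $\xi(t)=e^t$ and $y=y^\circ$, so we have a closed-loop solution for every $l$.

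The kernel from $\zeta_l$ to $\psi_k$ is $t^{k-1}e^{-t}/(k-1)!$. It is bounded by one and has integral one, so its $L^2$ norm is at most one. Therefore

$$
\|(d,0)\|_t\le\|\zeta_l\|_{L^2(0,t)}.
$$

Let $t_1$ be the first time at which $e^{2t}+|\zeta(t)|^2=4M^2$. Then $t_1\le\ln(2M)$ and

$$
\sum_{l=1}^s\|\zeta_l\|^2_{L^2(0,t_1)}\le4M^2\ln(2M).
$$

Choose the $l$ with the smallest summand. Applying (2) to $\Omega^l$ at time $t_1$ gives

$$
2M\le|x(t_1)|\le M+\chi\Big(2M\sqrt{\ln(2M)/s}\Big).
$$

Since $\chi$ is continuous and $\chi(0)=0$, this bounds $s$ independently of $b$. If $\chi$ is linear with slope $\Gamma$, it gives $s\le4\Gamma^2\ln(2M)$.

*(b)* Let $b_1,\ldots,b_s$ be distinct sensors with $a\to_kb_l$. Define $\Omega^l$ by

$$
\dot\xi=\xi+u_a,\qquad\dot\psi_1=-\psi_1+\xi,\qquad\dot\psi_j=-\psi_j+\psi_{j-1}\quad(2\le j\le k),\qquad y_{b_l}=\psi_k,
$$

where $\xi$ lies in the subsystem of $a$. Take a noise-free closed-loop solution from $\xi(0)=1$, with all other states zero. Call its input $u^l$ and its output $y^l$.

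By (2), the state has norm at most $M$. Thus $y^l$ is supported on $b_l$ and $|y^l|\le M$. At $t_1=\ln(2M)$, the inequality $\xi(t_1)\le M$ reads

$$
\int_0^{t_1}e^{t_1-t}u_a^l(t)\,dt\le-M. \tag{17}
$$

Now apply the controller to the stable network $\dot\zeta=-\zeta+u_a$ with $C=0$. Take zero initial state, $d=0$, and

$$
v=\frac1{M\sqrt s}\sum_{l=1}^sy^l.
$$

The summands have disjoint supports, so $|v|\le1$, and (2) gives $|\zeta|\le\chi(1)$. Since $y=v$, linearity gives $u=(M\sqrt s)^{-1}\sum_lu^l$. Using (17), the identity $u_a=\dot\zeta+\zeta$, and integration by parts, we obtain

$$
\sqrt s\le\Big|\int_0^{t_1}e^{t_1-t}u_a\,dt\Big|=\Big|\zeta(t_1)+2\int_0^{t_1}e^{t_1-t}\zeta\,dt\Big|\le4M\chi(1).
$$

This proves (b). ∎

**Proof of Corollary 1.** We use exponential weights, as in the Combes–Thomas argument. The hypotheses imply that balls of any fixed radius have uniformly bounded size, so all fan numbers are finite. Let $N_r$ bound the size of balls of radius $r$.

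On the $j$-th sampling interval of a period, the controller has the form $u=\sum_{l<j}F_{jl}\,y(lh)$. The finitely many operators $F_{jl}$ are bounded. Their blocks, like those of $A$, vanish between subsystems at distance greater than $r$. The closed loop is therefore well posed on $\ell^\infty$ and decouples over connected components.

Fix a subsystem $i$ and restrict to its component. Let $W$ multiply the variables of each subsystem $i'$ by $e^{-\alpha\operatorname{dist}(i,i')}$. By hypothesis, $W$ maps $\ell^\infty$ into $\ell^2$ with a norm bound independent of $i$. The weighted variables satisfy the same closed-loop equations, with each $F\in\{A,F_{jl}\}$ replaced by the matrix $WFW^{-1}$. The Schur test gives

$$
\|WFW^{-1}-F\|\le(e^{\alpha r}-1)N_r\|F\|.
$$

By (16), the noise-free period map of the original loop has norm at most $1/2$ on $\ell^2$. This map is built from $A,B,C,F_{jl}$ by finitely many sums, products, exponentials and integrals of exponentials. It is therefore Lipschitz in these operators on bounded sets.

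Hence there is $\alpha>0$, independent of $i$ and of $\Omega\in\mathcal P_\gamma$, for which the weighted period map has norm at most $3/4$. Within one period, the weighted state is bounded by a uniform multiple of the weighted initial state and noise. Iteration gives

$$
|Wx(t)|\le c''e^{-t/c''}|Wx(0)|+c''\|(Wd,Wv)\|_t,
$$

with $c''$ independent of $i$ and $\Omega$. The claim follows from $|x_i(t)|\le|Wx(t)|$. ∎

**Proof of Corollary 2.** For $j\in\mathbb N^+$, let $\mathcal C_j$ be the controller of Theorem 2 with $\gamma=j$ and $\epsilon=1$. Stage $j$ runs $\mathcal C_j$ from a time $t_j$, where $t_1=0$. By (5) and (6), there is a known constant $\sigma_j$ such that, whenever $\Omega\in\mathcal P_j$ and $|x(t_j)|\le R_j$,

$$
|u(t)|+|y(t)|\le \sigma_j\big(e^{-(t-t_j)/\sigma_j}R_j+\omega\big) \tag{18}
$$

throughout the stage. The supervisor uses the number

$$
R_j=e^{jt_j}\Big(j+j\int_0^{t_j}|u|\,dt+t_j\omega\Big).
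$$

It moves to stage $j+1$ at the end of the first period during which (18) fails. Each stage lasts at least one time unit, so this defines a controller.

For all large $j$, we have $\Omega\in\mathcal P_j$ and $|x(0)|\le j$. For such $j$, variation of constants gives $|x(t_j)|\le R_j$, so stage $j$ is never left if it is reached. There is thus a final stage, and (18) holds from its start onward.

Take $L$ such that $A+LC$ is exponentially stable, and write

$$
\dot x=(A+LC)x+Bu-Ly+Lv+d.
$$

By (18), the forcing term is bounded, and it decays exponentially if $\omega=0$. The same conclusions hold for $x$. ∎
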